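# Spurious local minima can trap noisy gradient descent in wide deep networks, but not in wide shallow ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with piecewise linear activations have spurious local minima at every width. This paper asks whether such minima can hold a noisy gradient method. For one hidden layer with $n+1$ neurons, where $n$ is the sample size, they cannot. Langevin dynamics with a vanishing regularizer fits every sample in polynomial time, from every initial point and at every sufficiently small noise level. The result covers arbitrary separated inputs, arbitrary labels, and every nonlinear piecewise linear activation. For ReLU, the width is optimal up to an additive constant. In fixed input dimension, the same width suffices to reach the optimum of the $\ell_1$-regularized infinite-width problem in polynomial time. Depth changes the answer. With two or more hidden layers, a spurious minimum can hold the dynamics for time $\exp(cn^{1/4})$, although a path of non-increasing risk joins it to a global minimum. At any depth, only a degenerate hidden representation can cause such a trap.

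## 1 Introduction

He, Wang & Tao (2020) proved that piecewise linear activations create infinitely many spurious local minima, however wide or deep the network is. They left three questions: whether deep networks share the benign structure of shallow ones, what role the volumes of the valleys play, and why cheap stochastic methods nevertheless succeed.

Two bodies of work bear on the last question. Convergence theorems for wide networks start from a random point and keep the trajectory away from the bad parts of the loss surface. Landscape theorems cover the whole surface, and give a non-increasing path from every point to a global minimum. Such a path may run through a passage of exponentially small volume, so its existence does not give an efficient algorithm, as Kuditipudi et al. (2019) stress.

This paper controls the volumes of these passages. The first result is the following.

> *With one hidden layer of more than $n$ neurons, noisy gradient descent fits any $n$ separated samples in polynomial time, wherever it starts.*

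The starting point may be one of the spurious minima of He et al. The required width does not depend on the accuracy, the noise level, the separation of the inputs, or any kernel eigenvalue. The degree of the polynomial does not depend on the dimension.

The second group of results concerns depth.

- **Every trap is a degenerate representation.** At any depth, the dynamics fits each sample that the lower layers keep apart from the others, provided the features stay bounded.
- **A shortcut removes the traps.** If the last hidden layer also receives the input, and the lower layers have a soft norm constraint, all samples are fitted.
- **Plain deep networks have traps.** For ReLU networks with at least two hidden layers, the escape time can be $\exp(cn^{1/4})$ with no barrier in the risk.

**Notations.** The symbols $C$ and $c$ denote positive constants that depend only on the depth and the activation. They may change from line to line. The norm $\|\cdot\|$ is Euclidean, and $B_R$ is the centered ball of radius $R$.

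## 2 Related work

The construction of He et al. (2020) extends that of Yun et al. (2019). Zimmermann et al. (2026) find spurious minima of a population loss at every large width. Noiseless training can converge to non-optimal points from random initialization (Holzmüller & Steinwart, 2022; Boursier & Flammarion, 2024).

About $n$ neurons rule out bad valleys (Venturi et al., 2019; Nguyen, 2019; 2021). The usual path frees a neuron through a linear dependence, moves it, and then descends; see also Freeman & Bruna (2017), Haeffele & Vidal (2017), and Wang et al. (2022). We borrow these three moves. What is new is an isoperimetric inequality, with polynomial constants, built from them.

Kernel analyses need a random initialization and a width that depends on a kernel eigenvalue (Du et al., 2019; Oymak & Soltanolkotabi, 2020). The closest convergence result is that of Tsipory et al. (2026) for Langevin dynamics in deep networks. It starts from a Gaussian initialization, and its width requirement depends on the temperature and on a kernel eigenvalue. For mean-field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022) and for general non-convex losses (Raginsky et al., 2017), the general time bounds are exponential in the inverse temperature $\beta$. Even without energy barriers, the classical bound of Holley et al. (1989) is a power of $\beta$ whose exponent grows with the number of parameters.

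Isoperimetry away from a target set was used by Zhang et al. (2017). The idea of exploiting small Fisher information before the dynamics has mixed comes from Balasubramanian et al. (2022) and Liu et al. (2024). Di Carlo et al. (2025) observe entropic barriers in neural networks experimentally.

## 3 One hidden layer has no traps

### 3.1 Preliminaries

The samples are $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^{d_0}$. A network with $L\ge2$ layers computes
$$
Y_i^{(0)}=x_i,\qquad Y_i^{(\ell)}=h\big(W_\ell Y_i^{(\ell-1)}+b_\ell\big)\in\mathbb R^{d_\ell}\quad(1\le\ell<L),\qquad \hat y_i=\langle a,Y_i^{(L-1)}\rangle+b_L .
$$
Its parameters form a vector $\theta\in\mathbb R^P$. We write $m=d_{L-1}$ for the width of the last hidden layer. With $l_i=l(y_i,\cdot)$, the empirical risk and the residuals are
$$
\hat{\mathcal R}(\theta)=\frac1n\sum_{i=1}^n l_i(\hat y_i),\qquad r_i=l_i'(\hat y_i).
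$$

To confine the noise, we use weight decay on the hidden weights and the biases, and an $\ell_1$ penalty on the output weights:
$$
\Omega(\theta)=\|a\|_1+\frac12\sum_{\ell<L}k_\ell\|W_\ell\|_F^2+\frac12\sum_{\ell\le L}\|b_\ell\|^2 .
$$
Here $k_\ell$ is the fan-in of layer $\ell$. Under the probability measure $\gamma\propto e^{-\Omega}$, the hidden weights have the usual Gaussian law of variance $1/k_\ell$.

**Definition 1 (Langevin dynamics).** For $\beta\ge1$ and a Brownian motion $\mathbf B_t$, let
$$
d\theta_t=-\nabla\big(\hat{\mathcal R}+\beta^{-1}\Omega\big)(\theta_t)\,dt+\sqrt{2/\beta}\;d\mathbf B_t. \tag{1}
$$
*Noisy gradient descent* is the Euler scheme of (1). On the null set of non-differentiable points, use any backpropagation convention. Put $U=\beta\hat{\mathcal R}+\Omega$. The Gibbs measure is $\nu\propto e^{-U}$.

Both the noise and the regularizer vanish as $\beta\to\infty$.

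Let $\delta,\varepsilon,\eta\in(0,1)$. The *size* $N\ge2$ of the problem is any common upper bound on
$$
P,\quad n,\quad \max_i\|x_i\|,\quad \max_i l_i(0),\quad \|\theta_0\|,\quad 1/\delta,\quad 1/\varepsilon,\quad 1/\eta .
$$

### 3.2 Main results

**Assumption 1.** The activation $h$ is continuous and piecewise linear, with at least one and finitely many turning points.

**Assumption 2.** Each $l_i$ is nonnegative and has a $1$-Lipschitz derivative.

**Assumption 3.** The last hidden layer has width $m\ge n+1$.

**Assumption 4.** The inputs satisfy $\|x_i-x_k\|\ge\delta$ for $i\ne k$.

**Theorem 1 (Convergence from every initial point).** *Let $L=2$ and let Assumptions 1–4 hold. There is a constant $C$ such that, for every initial point $\theta_0$, every $\beta\ge N^C$, and every $t\ge\beta^C$,*
$$
\mathbb P\Big(\max_i|r_i(\theta_t)|\le\varepsilon\Big)\ge1-\eta .
$$

For the squared loss $\frac12(\hat y-y)^2$, every label is then fitted to within $\varepsilon$. For the logistic loss and $\varepsilon<1/2$, every sample is classified correctly and $\hat{\mathcal R}\le2\varepsilon$.

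The width is nearly optimal. Take $x_i=i\in\mathbb R$ and $y_i=(-1)^i$. A function with all errors below $1$ changes the sign of its slope at least $n-2$ times, so it needs at least $n-2$ ReLU neurons.

The method also solves the convex problem over networks of unlimited width studied by Bach (2017). There the neurons must find optimal positions, and fitting the labels is not enough.

**Theorem 2 (The regularized optimum).** *Let $L=2$, with squared loss and no output bias, and let Assumptions 1 and 3 hold. In the forward pass, project the weight-and-bias vector of each hidden neuron onto the unit ball. For $1/N\le\lambda\le1$, let $J=\hat{\mathcal R}+\lambda\|a\|_1$, and let $J^*$ be its infimum over networks of all widths. Run (1) with $J$ in place of $\hat{\mathcal R}$. For every $\theta_0$, every $\beta\ge N^C$, and every $t\ge\beta^CN^{Cd_0}$,*
$$
\mathbb P\big(J(\theta_t)\le J^*+\varepsilon\big)\ge1-\eta .
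$$

The convex programs of Pilanci & Ergen (2020) also take time exponential in $d_0$.

The next proposition turns Theorem 1 into a bound on the number of gradient steps.

**Proposition 1 (Discrete time).** *Let $L\ge2$, let Assumptions 1 and 2 hold, and let $T\ge1$. For step size $\zeta\le(\beta NT)^{-C}$, the joint law of the first $\lfloor T/\zeta\rfloor$ iterates of noisy gradient descent is within total variation $\eta$ of that of $(\theta_{k\zeta})_{1\le k\le T/\zeta}$.*

### 3.3 Proof skeleton

Let $\mathcal B$ be the set of parameters with a residual above $\varepsilon$, restricted to a large bounded region. We prove that every smooth $g\ge0$ satisfies
$$
\int_{\mathcal B}g\,d\nu\le \mathrm{poly}\cdot\int\|\nabla g\|\,d\nu+(\text{exponentially small})\cdot\int g\,d\nu .
$$
We then let $g$ be the density of $\theta_t$ with respect to $\nu$. Dissipation of entropy makes the gradient term small in polynomial time, whether or not the dynamics has mixed. The inequality is proved in three stages.

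**Stage (1): Free a neuron.** Since $m>n$, the output weights can move along a line without changing the predictions. On this line the Gibbs density peaks where an output weight vanishes.

**Stage (2): Move the free neuron.** In a thin slab around that hyperplane, the incoming weights of the neuron are nearly Gaussian. Gaussian isoperimetry carries them to positions that correlate with the residual. The slab is thin in only one direction, so the cost is polynomial.

**Stage (3): Descend.** Turning on the neuron lowers the risk, and the Gibbs density grows by an exponential factor.

Appendix A gives the details. Theorem 2 and Proposition 1 are proved in Appendix B.

## 4 A big picture for deep networks

### 4.1 Preliminaries

Let $u_i$ be the vector that the last hidden layer receives from sample $i$. In a plain network, $u_i=Y_i^{(L-2)}$. In a network with an *input shortcut*, $u_i=(Y_i^{(L-2)},x_i)$. Write $\theta_{\rm low}$ for the parameters of layers $1,\dots,L-2$.

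**Definition 2 (Resolved sample).** Sample $i$ is *$\delta$-resolved* if $\|u_i-u_k\|\ge\delta$ for all $k\neq i$, and $\|u_k\|\le1/\delta$ for all $k$.

### 4.2 Main results

**Theorem 3 (Resolved samples are fitted).** *Let $L\ge2$ and let Assumptions 1–3 hold, with or without an input shortcut. For every $\theta_0$, every $\beta\ge N^C$, and every $t\ge\beta^C$, with probability at least $1-\eta$, every sample that is $\delta$-resolved at $\theta_t$ has $|r_i(\theta_t)|\le\varepsilon$.*

**Corollary 1 (A shortcut removes the traps).** *Let Assumptions 1–4 hold for a network with an input shortcut. Add to $\hat{\mathcal R}$ the penalty $\frac12(\|\theta_{\rm low}\|-B)_+^2$, where $0\le B\le N$. Then the conclusion of Theorem 1 holds at every fixed depth.*

**Theorem 4 (Depth creates traps).** *Consider a plain ReLU network with $L\ge3$ and squared loss. Let $n$ be a sufficiently large multiple of $4$, let $d_0=n+1$, and let the hidden widths be any integers greater than $n$. There is a sample set with labels in $\{0,\pm1\}$, pairwise input distances at least $1$, input norms at most $P^C$, and $\min\hat{\mathcal R}=0$, for which the following holds.*

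*For every $\beta\ge n^6$ there is a point $\theta_0$, of norm at most $P^C$ and within $\beta^{-1/2}$ of a spurious local minimum, such that*
$$
\mathbb P\Big(\hat{\mathcal R}(\theta_t)\ge\tfrac14\ \text{ for all }\ t\le e^{cn^{1/4}}\Big)\ge1-P^Ce^{-cn^{1/4}} .
$$
*The same holds if $\|a\|_1$ is replaced by $\frac12\|a\|^2$ in $\Omega$.*

For polynomial widths and a suitable polynomial $\beta$, one hidden layer therefore fits these data in polynomial time from every start of polynomial norm. Two hidden layers can need superpolynomial time.

### 4.3 Discussions and proof techniques

**The trap is a matter of volume.** At the minimum in Theorem 4, all samples lie in one linear piece of each first-layer neuron. This resembles the construction of He et al., except that the piece is flat. A non-increasing escape path exists: shrink the output layer to zero, move the hidden weights, and solve for the output layer. The dynamics is very unlikely to find this path or any other.

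**Why depth matters.** Half of the samples have label zero and are already fitted. They shield the others, because a first-layer neuron typically becomes active on many of them before it reaches an unfitted sample. With one hidden layer, a single small output weight keeps all their predictions near zero. With more layers, the later nonlinearities turn that neuron into many linearly independent features. The passage is then thin in many directions at once. Appendix C makes this precise.

## 5 Conclusion and future directions

For one hidden layer and more neurons than samples, spurious minima delay noisy gradient descent only polynomially. In deeper networks the absence of bad valleys is not enough, and the obstruction is a degenerate representation. Our exponents are not optimized. Three questions remain open.

- **Other output layers.** Stage (1) uses a scalar output and the $\ell_1$ penalty. It does not cover vector outputs or a quadratic penalty on $a$.
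- **Strictly increasing activations.** Theorem 4 uses the flat piece of ReLU. We do not know whether plain deep leaky ReLU networks have traps.
- **Fixed data and growing width.** The inputs in Theorem 4 are scaled with the width. For fixed data, a sufficiently large width might remove the traps.

## Appendix A. Proofs of Theorems 1 and 3

Under the hypotheses of Theorem 1, every sample is $(1/N)$-resolved at every $\theta$. It therefore suffices to prove Theorem 3.

Assumption 2 gives $l_i'(0)^2\le2l_i(0)$. Hence, for $R\ge1$ and $\|\theta\|\le R$, all preactivations, the residuals, $\hat{\mathcal R}$, $\Omega$, and their gradients are bounded by $(NR)^C$. We use these bounds throughout.

### A.1 The isoperimetric inequality

Let $\mathcal B$ be the set of $\theta$ at which some $\delta$-resolved sample has $|r_i|>\varepsilon$.

**Proposition 2.** *There is a constant $C_0$ such that, for $\beta,R\ge N^{C_0}$ and every smooth $g$,*
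$$
\int_{\mathcal B\cap\{\Omega\le R\}}|g|\,d\nu\le(\beta R)^{C_0}\left(\int\|\nabla g\|\,d\nu+e^{-\beta/N^{C_0}}\int|g|\,d\nu\right). \tag{2}
$$

By considering $\sqrt{g^2+\epsilon^2}$ and letting $\epsilon\to0$, we may assume $g\ge0$. We prove (2) for each fixed $\theta_{\rm low}$ and $b_L$, and then integrate. The vectors $u_i$ are thus fixed, and membership in $\mathcal B$ depends only on $\hat y$. We may assume $|b_L|\le R$ and $\max_i\|u_i\|\le N$, since otherwise the left side vanishes.

Let $k=k_{L-1}$. Describe neuron $j$ of the last hidden layer by $v_j=(\sqrt k\,w_j,b_j)$, where $w_j$ and $b_j$ are its incoming weights and bias. Under $\gamma$ this vector is standard Gaussian, and we also write $\gamma$ for its law. Note that $\|\nabla_{v_j}g\|\le\|\nabla g\|$. Let $\varphi(v_j)\in\mathbb R^n$ list the outputs of the neuron, so that
$$
\hat y=\sum_{j=1}^m a_j\varphi(v_j)+b_L\mathbf 1 .
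$$
Put $\rho=e^{-U}$. It suffices to bound $\int_Dg\rho$, where
$$
D=\Big\{(a,v_1,\dots,v_m):\ \theta\in\mathcal B,\ \|a\|_1\le R,\ \max_j\|v_j\|\le R\Big\}.
$$

### A.2 Stage (1)

Fix $v_1,\dots,v_m$. Since $m>n$, some unit vector $\xi$ satisfies $\sum_j\xi_j\varphi(v_j)=0$. Consider a line in the space of output weights that is parallel to $\xi$ and meets $D$. The predictions are constant on it. It therefore meets $D$ in a segment $I$ of length at most $2R$, on which $\rho\propto e^{-\|a\|_1}$.

On this line, $\|a\|_1$ is convex, piecewise linear, and coercive. It attains its minimum at a breakpoint $a^*\in I$. There, $a_j^*=0$ for some $j$ with $\xi_j\ne0$. The density $\rho$ does not decrease on the way from any $a\in I$ to $a^*$, so
$$
g(a)\rho(a)\le g(a^*)\rho(a^*)+\int_I\|\nabla g\|\rho .
$$

Integrate over $a\in I$, then over the lines, and then over $v_1,\dots,v_m$. The projection of $\{a_j=0\}$ onto $\xi^\perp$ multiplies volume by $|\xi_j|\le1$. Hence
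$$
\int_Dg\rho\le2R\sum_{j=1}^m\int_{D\cap\{a_j=0\}}g\rho+2R\int\|\nabla g\|\rho, \tag{3}
$$
where the integrals in the sum use Lebesgue measure on the hyperplanes.

### A.3 Stage (2)

Fix $j$, and write $s=a_j$ and $v=v_j$. Fix the other neurons so that the point with $s=0$ belongs to $D$. This condition does not depend on $v\in B_R$, and neither does the residual vector $r$ at $s=0$. Up to a constant factor,
$$
\rho\,ds\,dv=e^{-E(s,v)}\,ds\,d\gamma(v),\qquad E(s,v)=|s|+\beta\big(\hat{\mathcal R}(s,v)-\hat{\mathcal R}(0,v)\big).
$$
Assumption 2 gives
$$
\Big|\partial_s\hat{\mathcal R}(s,v)-\tfrac1n\langle r,\varphi(v)\rangle\Big|\le\tfrac{|s|}n\|\varphi(v)\|^2. \tag{4}
$$
So $|E|\le1$ on $[-s_0,s_0]\times B_R$, for some $s_0=(\beta R)^{-C}$.

Some resolved sample has $|r_i|>1/N$. Apply Lemma 4 below to the points $u_1/\sqrt k,\dots,u_n/\sqrt k$. Then use Markov's inequality to discard those $v$ whose norm exceeds a large power of $N$. This gives a set $G\subset B_R$ and a number $\alpha=N^{-C}$ with
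$$
\gamma(G)\ge\alpha,\qquad \tfrac1n|\langle r,\varphi(v)\rangle|\ge\alpha,\qquad \tfrac1n\|\varphi(v)\|^2\le1/\alpha\qquad(v\in G). \tag{5}
$$
The number $\alpha$ does not depend on $\beta$ or $R$.

A standard Gaussian measure conditioned on a convex set satisfies the Gaussian isoperimetric inequality (Bakry & Ledoux, 1996). In particular, if $F$ is smooth and $M_F$ is its median under $\gamma(\cdot\mid B_R)$, then
$$
\int_{B_R}|F-M_F|\,d\gamma\le2\int_{B_R}\|\nabla F\|\,d\gamma .
$$
For $F\ge0$, comparing $F$ with $M_F$ on $G$ and on $B_R$ yields
$$
\gamma(G)\int_{B_R}F\,d\gamma\le\int_GF\,d\gamma+4\int_{B_R}\|\nabla F\|\,d\gamma .
$$

Take $F(v)=\frac1{2s_0}\int_{-s_0}^{s_0}g(s,v)\,ds$. Both $|F(v)-g(0,v)|$ and $2s_0\|\nabla F(v)\|$ are at most $\int_{-s_0}^{s_0}\|\nabla g\|\,ds$. Since $e^{-E}\ge e^{-1}$ in the slab,
$$
\gamma(G)\int_{B_R}g(0,v)\,d\gamma\le\int_Gg(0,v)\,d\gamma+\frac C{s_0}\iint\|\nabla g\|e^{-E}\,ds\,d\gamma. \tag{6}
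$$

### A.4 Stage (3)

Fix $v\in G$. Suppose $\langle r,\varphi(v)\rangle<0$; otherwise reverse the sign of $s$. Put $s_1=\alpha^2/2$. By (4) and (5), for $0<s\le s_1$,
$$
\partial_sE\le1-\beta\alpha/2\le-\beta\alpha/4 .
$$
Thus $e^{-E}\ge1$ on $[0,s_1]$, and $e^{-E}\ge e^{\beta\alpha^3/16}$ on $[s_1/2,s_1]$. Average the inequality $g(0,v)\le g(s,v)+\int_0^{s_1}|\partial_sg|$ over the latter interval:
$$
g(0,v)\le\frac4{\alpha^2}e^{-\beta\alpha^3/16}\int ge^{-E}\,ds+\int\|\nabla g\|e^{-E}\,ds .
$$
Insert this into (6), integrate over the other neurons, and use (3). Proposition 2 follows. ∎

### A.5 From the inequality to the dynamics

We use the standard theory of distorted Brownian motion (Fukushima et al., 2011). The potential $U$ is locally Lipschitz and $e^{-U}$ is integrable. Hence (1) has a non-explosive solution, unique in law. Its generator is $\mathcal L=\beta^{-1}(\Delta-\nabla U\cdot\nabla)$. Its Markov semigroup is self-adjoint on $L^2(\nu)$, and its Dirichlet form is the closure of $\beta^{-1}\int\|\nabla g\|^2d\nu$ on $C_c^\infty$. Inequality (2) extends to the domain of this form by density.

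Write $\mu_t$ for the law at time $t$ when the initial law is $\mu_0$, and put $g_t=d\mu_t/d\nu$. If $\mu_0\le K\nu$, then $\mu_t\le K\nu$ for all $t$.

**Lemma 1 (Initial smoothing).** *There are $t_0\le1$, $K=\exp(\beta N^C)$, and a probability measure $\mu_0\le K\nu$ with the following property. Under a suitable coupling, with probability at least $1-\eta/10$, the path stays within distance $1$ of $\theta_0$ until time $t_0$, and $\theta_{t_0}$ equals a sample from $\mu_0$. Moreover,*
$$
K\nu(\Omega>R)\le\exp(\beta N^C-R/2). \tag{7}
$$

*Proof.* The drift is at most $N^C$ on the unit ball around $\theta_0$. Stop the process and its driftless version when they leave this ball. By Girsanov's theorem, their relative entropy up to time $t_0$ is at most $\beta N^Ct_0$. By Doob's inequality, the driftless process leaves with probability at most $2Pt_0/\beta$.

Take $t_0=1/(\beta N^{C'})$ with $C'$ large. Let $\mu_0$ be $\mathcal N(\theta_0,2t_0I/\beta)$ conditioned on the ball. Pinsker's inequality gives the coupling.

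The Lebesgue density of $\mu_0$ is at most $\exp(\beta N^C)$, and $U\le\beta N^C$ on the ball. Also,
$$
\exp(-\beta N^C)\le\int e^{-U}\le\int e^{-\Omega/2}\le4^P .
$$
These bounds give $\mu_0\le K\nu$ and (7). ∎

**Lemma 2 (Approximate stationarity).** *Let $\mu_0\le K\nu$ with $K\ge e$. For every Borel set $A$ and every $t>0$,*
$$
\int_0^\infty\Big(\int\|\nabla g_s\|\,d\nu\Big)^2ds\le8\beta\log K,\qquad\Big|\frac d{dt}\mu_t(A)\Big|\le\frac{4\log K}t .
$$

*Proof.* The chain rule for the Dirichlet form and the Cauchy–Schwarz inequality give
$$
-\frac d{dt}\int(1+g_t)\log(1+g_t)\,d\nu=\frac1\beta\int\frac{\|\nabla g_t\|^2}{1+g_t}\,d\nu\ge\frac1{2\beta}\Big(\int\|\nabla g_t\|\,d\nu\Big)^2 .
$$
The differentiated integral is nonnegative, and it is initially at most $2\log(1+K)\le4\log K$. This proves the first bound.

The second bound follows the interpolation argument of Stein (1970). By the spectral theorem, $F(z)=\langle e^{z\mathcal L}g_0,\mathbf 1_A\rangle_\nu$ is holomorphic for $\operatorname{Re}z>0$, and $|F|\le K$ there. On the positive axis, $F(t)=\mu_t(A)\in[0,1]$. The three-lines theorem in the variable $\log z$ gives $|F(z)|\le K^{2|\arg z|/\pi}$. So $|F|\le\sqrt e$ on the disc of radius $t/(2\log K)$ around $t$. Cauchy's estimate finishes the proof. ∎

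*Proof of Theorem 3.* Take $\mu_0$ and $K$ from Lemma 1. Choose $R=\beta N^C$ so that (7) is at most $\eta/10$.

Given $t$, put $w=\eta t/(40\log K)$. By Lemma 2, some $t'\in[t,t+w]$ satisfies
$$
\int\|\nabla g_{t'}\|\,d\nu\le\sqrt{8\beta\log K/w},\qquad|\mu_t(\mathcal B)-\mu_{t'}(\mathcal B)|\le\eta/10 .
$$
Applying (2) to $g_{t'}$ gives
$$
\mathbb P(\theta_{t_0+t}\in\mathcal B)\le\frac{3\eta}{10}+(\beta R)^{C_0}\left(\sqrt{\frac{320\,\beta\log^2K}{\eta t}}+e^{-\beta/N^{C_0}}\right).
$$
If $\beta$ is at least a large power of $N$, then $R\le\beta^2$, $\log K\le\beta^2$, and $\beta/N^{C_0}\ge\sqrt\beta$. The right side is then at most $\eta$ whenever $t$ is at least a large power of $\beta$. ∎

The following estimate is used in Appendices B and C.

**Lemma 3 (Exit bound).** *Let $A$ be open, and let $\chi\ge0$ be smooth with $\chi\ge1$ on $\partial A$. Let the initial law $\mu_0\le K\nu$ be concentrated on $A\cap\{\chi=0\}$. Then the probability of leaving $A$ by time $T$ is at most $KT\int_A|\mathcal L\chi|\,d\nu$.*

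*Proof.* Let $\tau$ be the exit time. Itô's formula, localization, and Fatou's lemma give
$$
\mathbb P(\tau\le T)\le\mathbb E\chi(\theta_{\tau\wedge T})\le\int_0^T\!\!\int_A|\mathcal L\chi|\,d\mu_t\,dt .
$$
Now use $\mu_t\le K\nu$. ∎

From here on, $\psi$ is a fixed smooth nondecreasing function that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$.

### A.6 A preparation lemma

The proof isolates the kink of one sample, a device familiar from kernel analyses such as Du et al. (2019).

**Lemma 4.** *Let $p_1,\dots,p_n$ be vectors, and let $Q\ge1\ge\sigma>0$. Suppose $\|p_i\|\le Q$ and $\|p_i-p_k\|\ge\sigma$ for all $k\ne i$. For standard Gaussian $(w,b)$ and every $r\in\mathbb R^n$,*
$$
\mathbb P\left(\Big|\sum_kr_kh(\langle w,p_k\rangle+b)\Big|\ge\frac{c\sigma|r_i|}{nQ}\right)\ge\frac{c\sigma}{nQ^2}.
$$

*Proof.* Fix a turning point $\tau$, at which the slope of $h$ jumps by $\jmath\neq0$. Put $s=c_1\sigma/(nQ)$, with $c_1$ small.

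The event $|\langle w,p_i\rangle|\le1$ has probability at least $1/(3Q)$. For $k\ne i$ and any turning point $\tau'$,
$$
\mathbb P\big(|\langle w,p_k-p_i\rangle+\tau-\tau'|\le2s\big)\le2s/\sigma .
$$
So, with probability at least $1/(6Q)$, the first event occurs and none of the latter events does. We may also assume that $s\le1$ and that distinct turning points are more than $2s$ apart.

Fix such a $w$. Put $b_0=\tau-\langle w,p_i\rangle$, and let $F(b)$ be the sum in the statement. On $[b_0-2s,b_0+2s]$, this function is affine plus $\frac12\jmath r_i|b-b_0|$. For $|b-b_0|\le s/2$, it follows that
$$
|F(b+s)-2F(b)+F(b-s)|\ge|\jmath r_i|s/2 .
$$
One of the three values therefore has modulus at least $|\jmath r_i|s/8$. Hence $|F|\ge|\jmath r_i|s/8$ on a subset of $[-|\tau|-3,|\tau|+3]$ of length at least $s$. This subset has Gaussian measure at least $cs$. ∎

## Appendix B. Proofs of Theorem 2, Proposition 1, and Corollary 1

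Lemmas 1–3 use only three properties of $U$: it is locally Lipschitz, it is at least $\Omega$, and it obeys the polynomial bounds. They therefore apply to the modified objectives below.

### B.1 The regularized optimum

Define
$$
H=\tfrac1n\langle r,\hat y\rangle+\lambda\|a\|_1,\qquad\Gamma=\max_v\tfrac1n|\langle r,\varphi(v)\rangle| .
$$
The zero network has $J\le N$. In computing $J^*$, we may thus restrict to networks whose output weights satisfy $\|a^*\|_1\le N^2$. If such a network has predictions $\hat y^*$, convexity of the loss bounds the difference of the objectives by
$$
\tfrac1n\langle r,\hat y-\hat y^*\rangle+\lambda\|a\|_1-\lambda\|a^*\|_1\le H+N^2(\Gamma-\lambda)_+ .
$$
If $H\le1$, then $\|\hat y\|\le\sqrt n+\|y\|$, so $\|r\|\le N^C$. Hence $\{J>J^*+\varepsilon\}\subset\mathcal B_1\cup\mathcal B_2$, where
$$
\mathcal B_1=\{\Gamma\ge\lambda+\varepsilon/(2N^2),\ \|r\|\le N^C\},\qquad\mathcal B_2=\{H\ge\varepsilon/2\}.
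$$
We prove (2) for both sets, with an extra factor $N^{Cd_0}$ on the right.

**Step (a): The set $\mathcal B_1$.** Membership depends only on $\hat y$. Along the lines of Stage (1), $\rho\propto e^{-(1+\beta\lambda)\|a\|_1}$, so (3) still holds.

In Stage (2), the function $E$ gains the term $\beta\lambda|s|$. The map $\varphi$ is bounded by $N^C$ and is $N^C$-Lipschitz. Let $G$ consist of the neurons in the unit ball that lie within distance $N^{-C}$ of a maximizer for $\Gamma$. Then $\gamma(G)\ge N^{-Cd_0}$. For some $\alpha=N^{-C}$, every $v\in G$ satisfies
$$
\tfrac1n|\langle r,\varphi(v)\rangle|\ge\lambda+\alpha,\qquad\tfrac1n\|\varphi(v)\|^2\le1/\alpha .
$$
Inequality (6) is unchanged. In Stage (3), the additional $\lambda$ cancels the new term in $\partial_sE$. The rest of the proof is the same.

**Step (b): The set $\mathcal B_2$.** Fix the hidden weights and use polar coordinates $a=t\omega$. On a ray,
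$$
H=t\,\partial_tJ=c_1t+c_2t^2,\qquad c_2t^2=\|\hat y\|^2/n,
$$
where the coefficients depend on the ray and are at most $N^C$ in modulus. Suppose the ray meets $\mathcal B_2$. Let $t_1<t_2$ be the points at which $H$ equals $\varepsilon/4$ and $\varepsilon/2$. Then $t_1\ge N^{-C}$, and $H$ increases on $[t_1,\infty)$.

On $[t_1,t_2]$ we have $t\,\partial_tH=H+\|\hat y\|^2/n\le N^C$. Therefore $\log(t_2/t_1)\ge N^{-C}$.

The radial density $\tilde\rho=t^{m-1}e^{-U}$ satisfies
$$
t\,\partial_t\log\tilde\rho\le m-\beta H\le-\beta\varepsilon/8\qquad(t\ge t_1).
$$
For $t\ge t_2$ and $t'\in[t_1,\sqrt{t_1t_2}]$, this gives
$$
g(t)\tilde\rho(t)\le e^{-\beta/N^C}g(t')\tilde\rho(t')+\int_0^\infty\|\nabla g\|\tilde\rho .
$$
Average over $t'$, whose interval has length at least $N^{-C}$. Integrate over $t_2\le t\le R$, over the rays, and over the hidden weights. This proves (2) for $\mathcal B_2$.

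Now repeat the proof of Theorem 3. Since $d_0\le N$, the exponential term absorbs the factor $N^{Cd_0}$. The gradient term is small once $t\ge\beta^CN^{Cd_0}$. ∎

### B.2 Discrete time

We have $\|\theta\|\le\Omega(\theta)+1$. Apply Lemma 1, and then Lemma 3 with $\chi=\psi(\|\theta\|-R)$. By (7), for $R=(\beta NT)^C$, the diffusion stays in $B_R$ until time $T$ with probability at least $1-\eta/4$.

Multiply the drift by a $1$-Lipschitz cutoff that equals $1$ on $B_R$ and $0$ outside $B_{R+1}$. Call the result $F$. Let $M_0=(NR)^C$ bound $\|F\|$, the Lipschitz constants of the preactivations on $B_{R+2}$, and the Lipschitz constant of $F$ along segments that cross no kink.

Let $\vartheta_t$ be the Euler scheme with drift $F$, interpolated with frozen drift and Brownian noise. Let $\underline t$ be the last grid time before $t$. By Girsanov's theorem, the relative entropy of this path with respect to the diffusion with drift $F$ is
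$$
\frac\beta4\int_0^T\mathbb E\|F(\vartheta_t)-F(\vartheta_{\underline t})\|^2dt. \tag{8}
$$

Put $s=\zeta^{1/4}$. Call a point *safe* if every preactivation is more than $M_0s$ from every turning point, and every $|a_j|$ exceeds $M_0s$. If $\vartheta_{\underline t}$ is safe and $\|\vartheta_t-\vartheta_{\underline t}\|\le s$, the difference in (8) is at most $M_0s$. By Markov's inequality, the second condition fails with probability at most $(NR)^C\zeta^{1/2}$.

To bound the probability of an unsafe point, choose a multiple $w\in[s,2s]$ of $\zeta$, and suppose $\underline t\ge w$. Given the past up to time $\underline t-w$, the law of $\vartheta_{\underline t}$ is within total variation $M_0\sqrt{\beta w}$ of a Gaussian with covariance $2wI/\beta$. Each preactivation is its own bias plus a function of the other coordinates. Under this Gaussian, each preactivation and each $a_j$ therefore has density at most $\sqrt{\beta/w}$. The probability of being unsafe is at most
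$$
M_0\sqrt{\beta w}+CnPM_0s\sqrt{\beta/w}\le(\beta NR)^C\zeta^{1/8}.
$$

The times with $\underline t<w$ contribute at most $\beta M_0^2w$ to (8). Altogether, (8) is at most $(\beta NT)^C\zeta^{1/8}$. For the stated step size, Pinsker's inequality couples the two paths so that they agree with probability at least $1-\eta/4$. With probability at least $1-\eta/2$, they agree and stay in $B_R$, where the cutoff has no effect. ∎

### B.3 The shortcut

Proposition 2 was proved with $\theta_{\rm low}$ fixed, so the added penalty does not affect it. Theorem 3 therefore still holds. As in (7),
$$
\mu_t(\|\theta_{\rm low}\|>B+s)\le\exp(\beta N^C-\beta s^2/2).
$$
Hence, at each time $t\ge1$, we have $\|\theta_{\rm low}\|\le N^C$ with probability at least $1-\eta/2$. On this event $\max_k\|u_k\|\le N^C$. The shortcut gives $\|u_i-u_k\|\ge\delta$, so all samples are $N^{-C}$-resolved. Apply Theorem 3 with failure probability $\eta/2$ and with $N$ replaced by a power of $N$. ∎

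## Appendix C. Proof of Theorem 4

### C.1 The construction

Put $S=\sqrt{d_1}$ and $M=8nd_1S$. With $e_0,\dots,e_n$ the standard basis, define
$$
(x_i,y_i)=\begin{cases}\big(\sqrt{d_0}\,(Me_0+Se_i),\ 0\big),&i\le n/2,\\[2pt] \big(\sqrt{d_0}\,(Me_0+e_i),\ (-1)^i\big),&i>n/2.\end{cases}
$$
The inputs are linearly independent. The first layer can send them to distinct basis vectors, and the later hidden layers can copy these. So $\min\hat{\mathcal R}=0$.

Let $Z=\sqrt{d_0}\,W_1$ and $z_j=MZ_{j0}+(b_1)_j$. Under $\gamma$, the variables $z_j\sim\mathcal N(0,M^2+1)$ and $Z_{ji}\sim\mathcal N(0,1)$, $i\ge1$, are independent. First-layer neuron $j$ has preactivation $z_j+SZ_{ji}$ for $i\le n/2$, and $z_j+Z_{ji}$ for $i>n/2$. Define
$$
A=\{z_j<-S\text{ and }Z_{ji}<S\text{ for all }j\text{ and all }i>n/2\},
$$
$$
\chi=\sum_j\psi(z_j+S)+\sum_j\sum_{i>n/2}\psi(Z_{ji}-S).
$$
Then $\chi\ge1$ on $\partial A$. In $A$, the first layer sends every sample with $i>n/2$ to zero. These samples share one prediction $f_0$, and
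$$
\hat{\mathcal R}=\frac14+\frac{f_0^2}4+\frac1{2n}\sum_{i\le n/2}\hat y_i^2. \tag{9}
$$
It suffices to show that the dynamics stays in $A$.

Let $\gamma_A=\gamma(\cdot\mid A)$ and $\nu_A=e^{-\beta(\hat{\mathcal R}-1/4)}\gamma_A$. The measure $\nu_A$ is proportional to the restriction of $\nu$ to $A$. The constraints defining $A$ are independent, and each has probability at least $1/4$. Under $\gamma_A$, the density of $z_j/S$ is therefore at most $2S/M$.

The difference $f_0-b_L$ does not depend on $b_L$. Use (9) and integrate over $b_L$ first. For every event $\mathcal E$ that does not involve $b_L$, and every fixed $p$, this gives
$$
\nu_A(\mathcal E)\le2\beta^{-1/2}\gamma_A(\mathcal E),\qquad\int(1+\|\theta\|)^p\,d\nu_A\le P^{C_p}\beta^{-1/2}. \tag{10}
$$

### C.2 The valley has large mass

Let $V\subset A$ be the set on which $\chi=0$, all first-layer preactivations are negative, and $|f_0|\le\beta^{-1/2}$. Near any point of $V$, all predictions equal $f_0$, so $\hat{\mathcal R}=\frac14+\frac12f_0^2$. Shifting $b_L$ by $-f_0$ thus produces a spurious local minimum.

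Under $\gamma_A$, the first two conditions fail with probability at most
$$
2d_1/M+nd_1e^{-(S-1)^2/2}+nd_1S/M\le1/2 .
$$

Independently of the first layer, $f_0-b_L=\langle a,Y\rangle$, where $Y$ is the output of the last hidden layer when the first layer outputs zero. With probability at least $1/2$, $\|Y\|\le P^C$. Given $Y$, the variable $\langle a,Y\rangle$ is symmetric and unimodal, with variance at most $2\|Y\|^2$. So $|\langle a,Y\rangle|\le1$ with probability at least $P^{-C}$. Integrating over $b_L$ gives
$$
\nu_A(V)\ge P^{-C}\beta^{-1/2}. \tag{11}
$$

### C.3 The exits have small mass

Let $q=\lfloor c_0n^{1/4}\rfloor$, with $c_0$ a small constant. We show that
$$
\nu_A(\chi>0)\le CP\beta^{-1/2}e^{-cq}. \tag{12}
$$
By (10), the events $Z_{ji}>S-1$ contribute at most $2\beta^{-1/2}nd_1e^{-(S-1)^2/2}$, which is small enough. It remains to treat the event $-S-1<z_j<-S$ for one $j$. Condition $\gamma_A$ on such a value of $z_j$, and write $p_i^{(\ell)}=Y_i^{(\ell)}/\sqrt{d_\ell}$.

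**Step (a): The first layer separates $q$ samples.** For $i\le n/2$, coordinate $j$ of $p_i^{(1)}$ is $(z_j/S+Z_{ji})_+$. These values are independent. Each falls in any given interval $[\frac{2k-1}{2q},\frac kq]$, $1\le k\le q$, with probability at least $c/q$. Except with probability $qe^{-cn/q}$, we can choose one sample for each interval. The chosen vectors $p_i^{(1)}$ are at least $1/(2q)$ apart.

This choice is independent of the other neurons. For $j'\ne j$, the density bound gives
$$
\mathbb E\exp\big(\tfrac14(z_{j'}/S+Z_{j'i})_+^2\big)\le1+\frac{2S}M\,\mathbb E\big[(Z_{j'i})_+e^{Z_{j'i}^2/4}\big]\le1+\frac{2S}M .
$$
The product of these bounds over $j'$ is at most $2$. By Markov's inequality, all chosen samples have $\|p_i^{(1)}\|^2\le4q+1$, except with probability $2qe^{-q}$.

**Step (b): The intermediate layers preserve the separation.** Let $p,p'$ have nonnegative entries, and let $(w,b)$ be standard Gaussian. The preactivations $\langle w,p\rangle+b$ and $\langle w,p'\rangle+b$ are positively correlated, so both are positive with probability at least $1/4$. They differ by less than $\|p-p'\|/10$ with probability at most $0.08$. Their ReLU outputs therefore differ by at least $\|p-p'\|/10$ with probability at least $1/6$.

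By Chernoff's bound, one layer shrinks a normalized distance by a factor of at most $35$, except with probability $e^{-cn}$. The chi-square tail bound likewise gives $\|p^{(\ell+1)}\|^2\le2(\|p^{(\ell)}\|^2+1)$. Except with probability $Cq^2e^{-cn}$, the chosen vectors $p_i^{(L-2)}$ thus have norms at most $C\sqrt q$ and distances at least $c/q$.

**Step (c): The last hidden layer produces $q$ independent features.** Let $\varphi\in\mathbb R^q$ list the outputs of one of its neurons on the chosen samples. Every unit vector $r\in\mathbb R^q$ has a coordinate of modulus at least $q^{-1/2}$. Lemma 4 gives
$$
\mathbb P(|\langle r,\varphi\rangle|\ge\kappa)\ge\kappa,\qquad\kappa=cq^{-3}.
$$
Choose $c_0$ so that $n\kappa\ge2q$.

Reveal the neurons one at a time. Until $q$ have been selected, take $r$ orthogonal to the selected output vectors, and select the new neuron if $|\langle r,\varphi\rangle|\ge\kappa$. Since $m\kappa\ge2q$, Chernoff's bound shows that $q$ neurons are selected, except with probability $e^{-q/4}$. Their output vectors form a matrix $\Phi$ with $|\det\Phi|\ge\kappa^q$.

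**Step (d): Integrate over the output weights.** The exceptional events in Steps (a)–(c) do not involve the output layer. By (10), they contribute at most $C\beta^{-1/2}e^{-cq}$ to $\nu_A$.

Outside these events, use (9) and integrate over the $q$ selected output weights. Their joint density under $\gamma$ is at most $1$, for either choice of penalty. The contribution is at most
$$
\sup_{v\in\mathbb R^q}\int_{\mathbb R^q}\exp\Big(-\frac\beta{2n}\|\Phi a'+v\|^2\Big)da'\le\Big(\frac{2\pi n}{\beta\kappa^2}\Big)^{q/2}\le\beta^{-q/4}\le\beta^{-1/2}e^{-q}.
$$
Here we used that $\beta\ge n^6$ and that $n$ is large. Summing over $j$ proves (12).

### C.4 The escape time

Start from $\mu_0=\nu(\cdot\mid V)$, which is at most $\nu/\nu(V)$. Uniformly in $\beta\ge1$,
$$
|\mathcal L\chi|\le P^C(1+\|\theta\|)^C\,\mathbf 1_{\{\chi>0\}} .
$$
Lemma 3, the Cauchy–Schwarz inequality, and (10)–(12) give
$$
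\mathbb P_{\mu_0}(\text{leave }A\text{ by time }T)\le\frac T{\nu_A(V)}\int|\mathcal L\chi|\,d\nu_A\le TP^Ce^{-cq}.
$$
Take $T=e^{cq/2}$. By (10) and (11), we also have $\mathbb E_{\mu_0}\|\theta\|\le P^C$. Markov's inequality now provides a point $\theta_0\in V$ with $\|\theta_0\|\le3P^C$, from which the probability of leaving $A$ by time $T$ is at most $3P^Ce^{-cq/2}$. Until the dynamics leaves $A$, (9) gives $\hat{\mathcal R}\ge1/4$. ∎
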